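# Extreme Learning Machine Policy Iteration without Invariant Domains: Regularization, Convergence, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration with extreme learning machines (ELM-PI) evaluates a policy by fitting a linear partial differential equation on a box, with one boundary condition at the origin. When closed-loop trajectories leave the box, this equation has infinitely many smooth solutions. We ask whether the algorithm finds the right one. For analytic problems, $m$ Gaussian tanh neurons, and a ridge parameter $\lambda$, the answer is governed by $\tau=\lim \log\log(1/\lambda)/\sqrt{2\log m}$. The computed value converges almost surely to the true cost at every state whose trajectory stays at hyperbolic distance less than $\tau$ from the box. This distance is sharp for every dissipative linear closed loop. With stretched-exponentially small ridge parameters, ELM-PI reproduces each exact policy iterate on every compact set, however small the box. With polynomially small ones, evaluation is consistent for all costs only at states whose trajectories remain in the box. In a planar linear-quadratic example, the loss tends to zero and the gain at the origin converges to the correct one, yet the learned controller lets a state in the box diverge.

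## 1 Introduction

Policy iteration replaces the Hamilton–Jacobi–Bellman equation by a sequence of linear equations, called generalized HJB (GHJB) equations (Saridis & Lee, 1979; Beard et al., 1997). The ELM-PI algorithm of Meng et al. (2024) solves each of them with a network whose hidden layer is random. The output weights minimize the residual at random points of a set $\Omega$, together with a penalty enforcing $V(0)=0$. Meng et al. suspect that large output weights hinder formal verification, and suggest a ridge penalty as a remedy.

The natural choice of $\Omega$ is a box, but a box is often not forward invariant. For a pendulum, or any system with $\dot x_1=x_2$, no policy makes it invariant. Part of the cost is then incurred where the loss never looks. This raises three questions:

1. Can ELM-PI recover the cost of a trajectory that leaves the box?
2. How far may the trajectory go?
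3. Does a ridge penalty affect only the accuracy, or also the limit?

For analytic data, our contributions are as follows.

1. We prove almost sure convergence of regularized ELM-PI, with rates, random neurons, and random collocation points. No invariance is assumed.
2. We identify how far a trajectory may leave the box, and show that the threshold is exact, including its constant, for dissipative linear closed loops.
3. We show that every polynomially decaying ridge parameter can give wrong values and a destabilizing controller while the residual tends to zero.

**Related work:** (1) To our knowledge, existing guarantees for undiscounted deterministic policy evaluation hold on invariant sets. The uniqueness argument of Meng et al. (2024) presupposes that trajectories remain in $\Omega$. Ehring et al. (2025) identify invariance as a central difficulty and construct invariant sublevel sets for successive policies. Liu (2026) derives error bounds from residual bounds on invariant sets and on sublevel sets inside $\Omega$. Our results also cover the rest of the box and states outside it.

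(2) High-order convergence of random feature methods is studied by Ming & Yu (2025; 2026) and Chen et al. (2026). Approximation rates alone cannot answer our questions, since the equation on $\Omega$ does not determine its solution.

(3) Analytic continuation by regularized least squares is classical (Miller, 1970; see also Demanet & Townsend, 2019). The closest idea to ours is the estimate of Trefethen (2020) that continuation along a channel loses digits exponentially. Here the channel is set by the poles of the random neurons. It narrows as the network widens, and its shape produces the hyperbolic metric.

## 2 Problem formulation

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad n\ge2,$$
with running cost $Q(x)+u^TRu$. The functions $f,g,Q$ are real analytic on $\mathbb R^n$, $f(0)=0$, $Q$ is positive definite, and $R$ is a constant symmetric positive definite matrix. The training set is a box $\Omega=\prod_{k=1}^n[-l_k,l_k]$ with all $l_k>0$.

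**Definition 2.1 (Admissible policy).** A policy $\kappa$ is admissible if it is real analytic on $\mathbb R^n$, $\kappa(0)=0$, the origin is globally asymptotically stable for $F=f+g\kappa$, and $DF(0)$ is Hurwitz.

Let $\phi_t$ be the flow of $F$, and write $\ell=Q+\kappa^TR\kappa$ and $LU=DU\cdot F$. The cost $V(x)=\int_0^\infty\ell(\phi_t(x))\,dt$ is real analytic (Lemma A.1) and solves the GHJB equation
$$LV+\ell=0,\qquad V(0)=0.\tag{1}$$

**Remark 2.2.** Suppose that the trajectory from some $x\in\Omega$ leaves $\Omega$. Adding to $\ell$ a smooth bump on the outside part of that trajectory changes the cost at $x$. It does not change (1) on $\Omega$. Hence (1) has infinitely many smooth solutions on $\Omega$.

We equip $\mathbb R^n$ with the hyperbolic distance $d_H$ given by
$$\cosh d_H(x,y)=\sqrt{1+|x|^2}\sqrt{1+|y|^2}-x\cdot y .$$

**Definition 2.3 (Excursion).** The excursion of $x$ is $E(x)=\max_{t\ge0}d_H(\phi_t(x),\Omega)$.

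Thus $E(x)=0$ exactly when the whole trajectory lies in $\Omega$.

## 3 Algorithms

### 3.1 Exact policy iteration

Starting from an admissible $\kappa_0$, exact policy iteration computes the cost $V_i$ of $\kappa_i$ and sets
$$\kappa_{i+1}=-\tfrac12R^{-1}g^T(DV_i)^T.\tag{2}$$
All $\kappa_i$ are admissible if, for example, $D^2Q(0)\succ0$ and the optimal value is radially unbounded. In that case $V_i$ is a proper Lyapunov function for $\kappa_{i+1}$, with positive definite Hessian at $0$ and orbital derivative at most $-Q$.

### 3.2 ELM-PI via regularized least squares

Let $\theta_j=(w_j,b_j)$, $j\ge1$, be independent standard Gaussian vectors in $\mathbb R^{n+1}$. Let $x^{(k)}$, $k\ge1$, be independent uniform points of $\Omega$. At width $m$ we use the first $m$ neurons and, as in Meng et al. (2024), $N=nm$ collocation points. Set
$$V_\beta(x)=\sum_{j=1}^m\beta_j\tanh(w_j\cdot x+b_j),\qquad \|\beta\|^2=m\sum_{j=1}^m\beta_j^2 ,$$
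so that $|V_\beta|\le\sum_j|\beta_j|\le\|\beta\|$. Policy evaluation returns $\hat V=V_{\hat\beta}$, where $\hat\beta$ minimizes
$$\mathrm{Loss}(\beta)=\frac1N\sum_{k=1}^N\big[(LV_\beta+\ell)(x^{(k)})\big]^2+V_\beta(0)^2+\lambda\|\beta\|^2.\tag{3}$$
ELM-PI alternates (3) and (2), starting from $\hat\kappa_0=\kappa_0$. We denote its iterates by $\hat V_i$ and $\hat\kappa_i$.

**Definition 3.1 (Reach).** Write $\rho=\sqrt{2\log m}$ and $\Lambda=\log(1/\lambda)$. We consider schedules $\lambda=\lambda_m\to0$ with $\Lambda\le m^{1/(6n+6)}$ for which
$$\tau=\lim_{m\to\infty}\frac{\log\Lambda}{\rho}\in[0,\infty]$$
exists. We call $\tau$ the reach of the schedule.

Every schedule $\lambda=m^{-p}$ with $p>0$ has reach $0$. The schedule $\lambda=\exp(-m^\nu)$ with $0<\nu\le 1/(6n+6)$ has infinite reach.

## 4 Convergence analysis

The results below are proved in Appendix C. The policy $\kappa$ is admissible throughout.

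### 4.1 Convergence of policy evaluation

**Theorem 4.1 (Convergence within the reach).** Let $X\subset\mathbb R^n$ be compact and let $\max_XE<d<\tau$. Almost surely, for every $k$ and all large $m$,
$$\|\hat V-V\|_{C^k(X)}\le\exp\big(-\Lambda e^{-d\rho}\big).$$
The same holds if (3) is formed with any policy $\hat\kappa$, possibly depending on the sample, such that $\sup_\Omega|\hat\kappa-\kappa|\le\lambda$.

This bound decays faster than every power of $m$.

**Proposition 4.2 (Finite reach).** If $\tau<\infty$, then almost surely:

1. $\|\hat\beta\|$ is bounded and $\mathrm{Loss}(\hat\beta)=O(\lambda)$;
2. $L\hat V+\ell\to0$ in $C^k(\Omega)$ for every $k$;
3. $\hat V(x)\to V(x)$ whenever $E(x)=0$, and all derivatives converge near the origin.

Thus any finite reach greater than $\max_\Omega E$ gives both bounded output weights and superpolynomial accuracy on the whole box.

### 4.2 Sharpness

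**Theorem 4.3 (Failure beyond the reach).** There is $c_0>0$, depending only on $F$ and $\Omega$, with the following property. Suppose that $x\in\mathbb R^n$ satisfies either

- (a) $\tau<\min\{1,c_0E(x)\}$; or
- (b) $F$ is linear, with matrix $A$, and $\tau<E(x)/M$, where $M=\sup_{t\ge0}\|e^{tA}\|$.

Then there are a constant $C$ and nonnegative homogeneous polynomials $q_k$ of degree $2k$ such that the true and computed costs of $\kappa$, with $Q$ replaced by $Q+q_k$, satisfy
$$\lim_{k\to\infty}V_{(k)}(x)=\infty,\qquad \limsup_{m\to\infty}\ \sup_{\mathbb R^n}|\hat V_{(k)}|\le C\quad\text{almost surely, for every }k.$$

Proposition 4.2 applies to each of these problems, so neither the loss nor the residual reveals the error.

Call evaluation *consistent at $x$* if $\hat V(x)\to V(x)$ almost surely for every analytic positive definite $Q$. The preceding results give the following.

**Corollary 4.4.**

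1. If $\tau=0$, evaluation is consistent at $x$ if and only if the trajectory from $x$ lies in $\Omega$.
2. If $F$ is linear and dissipative, meaning $A+A^T\preceq0$, evaluation is consistent at $x$ when $E(x)<\tau$ and is not consistent when $E(x)>\tau$.
3. If $\tau=\infty$, evaluation is consistent at every $x\in\mathbb R^n$.

### 4.3 Convergence of the policy iterates

**Theorem 4.5.** Suppose that the exact policies $\kappa_i$ are admissible. Fix $1/(6n+6)\ge\nu_0>\nu_1>\dots>0$, and use $\lambda=\exp(-m^{\nu_i})$ in iteration $i$. Almost surely, for every $i$, $k$, $\nu<\nu_i$, and compact $X\subset\mathbb R^n$, the following hold for all large $m$:

1. $\|\hat V_i-V_i\|_{C^k(X)}+\|\hat\kappa_{i+1}-\kappa_{i+1}\|_{C^k(X)}\le\exp(-m^\nu)$;
2. the controller $\hat\kappa_{i+1}-\hat\kappa_{i+1}(0)$ makes the origin locally exponentially stable, with $X$ in its region of attraction.

The schedule depends on neither the dynamics nor the box. The theorem holds whether the sample is reused or drawn afresh in each iteration.

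## 5 A linear-quadratic example

Consider
$$\dot x_1=x_2,\qquad\dot x_2=-x_1+x_2+u,\qquad Q=\varepsilon x_1^2+x_2^2,\quad R=1,$$
with $\kappa_0=-2x_2$ and $\Omega=[-l,l]\times[-1,1]$. The initial closed loop is a damped oscillator, to which Corollary 4.4(2) applies. Exact policy iteration is the algorithm of Kleinman (1968), and $\kappa_1$ is globally stabilizing.

**Proposition 5.1.** Fix a schedule of finite reach. If $l$ is large enough and then $\varepsilon>0$ is small enough, the following hold almost surely.

1. $\mathrm{Loss}(\hat\beta)\to0$ and $D\hat\kappa_1(0)\to D\kappa_1(0)$.
2. For each neighborhood $U$ of $0$ there is $c>0$ such that $D\hat V_0\cdot(f+g\hat\kappa_1)\le-c$ on $\Omega\setminus U$ for all large $m$.
3. For all large $m$, the trajectory from $(l,0)\in\Omega$ diverges, both under $\hat\kappa_1$ and under $\hat\kappa_1-\hat\kappa_1(0)$.

Items 1 and 2 correspond to the gain-matching and Lyapunov decrease tests of Meng et al. (2024). Their additional sublevel-set conditions remain sound, and would not certify this state.

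## 6 Conclusions

On a box that is not invariant, ELM-PI can identify the true cost by analytic continuation. The ridge parameter limits the range of this continuation, so it affects the limit as well as the accuracy. A polynomially small parameter gives no continuation. A parameter with $\log\log(1/\lambda)\sim\tau\sqrt{2\log m}$ extends the box by hyperbolic distance $\tau$ and keeps the output weights bounded. Appendix D lists what remains open.

## A Basic properties of the flow, the sample, and the metric

The positive constants $C,c$ do not depend on $m$ and may change from line to line. We write $\xi=\xi_1+i\xi_2$.

**Lemma A.1.** Every compact $X\subset\mathbb R^n$ has a complex neighborhood on which all $\phi_t$, $t\ge0$, are holomorphic and $|\phi_t|\le Ce^{-ct}$. Moreover, $V$ is real analytic and $E$ is continuous.

*Proof.* Let $DF(0)^TP+PDF(0)=-I$. In a small complex ellipsoid $\{z^*Pz\le c\}$, the quantity $z^*Pz$ decays exponentially along the flow. Some $\phi_T$ maps $X$ into the interior of this ellipsoid, and the maps $\phi_t$, $t\le T$, are holomorphic near $X$. This proves the first claim. The integral defining $V$ therefore converges uniformly on a complex neighborhood of $X$. The maximum defining $E$ can be restricted, on $X$, to a bounded time interval. ∎

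Almost surely, for all large $m$:

- **(S1)** $\max_{j\le m}|\theta_j|\le(1+o(1))\rho$.
- **(S2)** Every cube of side $m^{-1/(2n)}$ in $\Omega$ contains a collocation point.
- **(S3)** For each fixed $k$, $\sup_{\mathbb R^n}|D^kV_\beta|\le C_{k,n}\|\beta\|$ for all $\beta$.

The first two follow from Borel–Cantelli. For (S1), use $\Pr(|\theta_j|>(1+\epsilon)\sqrt{2\log j})=j^{-(1+\epsilon)^2+o(1)}$. For (S2), each of $O(\sqrt m)$ grid cells of half that side is missed with probability at most $e^{-c\sqrt m}$. Property (S3) follows from Cauchy–Schwarz and the law of large numbers for $|w_j|^{2k}$.

The distance $d_H$ is that of the hyperboloid model of hyperbolic space. Its metric at $x$ is $|v|_x^2=|v|^2-(x\cdot v)^2/(1+|x|^2)$, with dual norm $(|w|^2+(w\cdot x)^2)^{1/2}$. Its unit-speed geodesics are
$$\Gamma(\xi)=p\cosh\xi+v\sinh\xi,\qquad |v|_p=1.$$

**Lemma A.2 (Neurons along geodesics).** Fix $\epsilon\in(0,1)$, and let $s$ be large and $|\theta|\le s$. For every unit-speed geodesic, $\tanh(w\cdot\Gamma(\xi)+b)$ is holomorphic and bounded by $C_\epsilon$ on $|\xi_2|\le(1-\epsilon)\pi/(2s)$. This also holds in dimension one, with $\Gamma=\sinh$.

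*Proof.* We have $\Gamma(\xi)=\Gamma(\xi_1)\cos\xi_2+i\Gamma'(\xi_1)\sin\xi_2$. Put $u=w\cdot\Gamma(\xi)+b$. If $|\operatorname{Re}u|\ge1$, then $|\tanh u|\le\coth1$. Otherwise $|w\cdot\Gamma(\xi_1)|\cos\xi_2\le|b|+1$, and the formula for the dual norm gives
$$|\operatorname{Im}u|\le|\sin\xi_2|\sqrt{|w|^2+(w\cdot\Gamma(\xi_1))^2}\le|\tan\xi_2|(s+1)\le(1-\epsilon/2)\pi/2.\qquad∎$$

**Lemma A.3 (Separation).** If $d_H(y,\Omega)=d>0$, there are a unit vector $\omega$ and $\alpha>0$ with $\max_{x\in\Omega}|\omega\cdot x|=\sinh\alpha$ and $\omega\cdot y=\sinh(\alpha+d)$.

*Proof.* Let $p\in\Omega$ be closest to $y$, and write $y=p\cosh d+v\sinh d$ with $|v|_p=1$. The covector $\langle v,\cdot\rangle_p$ is a positive multiple of a Euclidean unit vector $\omega$. First-order optimality on the convex set $\Omega$ shows that $p$ maximizes $\omega\cdot x$ there. Put $\omega\cdot p=\sinh\alpha$. The dual norm of $\omega$ is attained at $v$, so $\omega\cdot v=\cosh\alpha$. The addition formula and the symmetry of $\Omega$ finish the proof. ∎

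The next lemma is a version, for a finite rectangle, of the channel estimate in Trefethen (2020).

**Lemma A.4.** Let $a,H\ge0$ and $B\ge1$. Let $u$ be holomorphic near $[-h,a+h]\times[-h,h]$, with $|u|\le B$ there and $|u|\le e^{-H}$ on the real segment $[-h,h]$. Then
$$|u(a)|\le B\exp\big(-\tfrac13He^{-\pi a/(2h)}\big).$$

*Proof.* Rescale so that $h=\pi/2$. The function $U=\log|u/B|$ is subharmonic and nonpositive. On $[-h,h]\times[0,h]$, the maximum principle gives $U\le-H\cos\xi_1\sinh(h-\xi_2)/\sinh h$. The same argument applies below the axis. Since $\sinh\ge\sin$ on $[0,h]$, we get $U(i\xi_2)\le-H\cos\xi_2/\sinh h$. On $[0,a+h]\times[-h,h]$, the maximum principle now gives
$$U\le-H\frac{\cos\xi_2\,\sinh(a+h-\xi_1)}{\sinh h\,\sinh(a+h)}.$$
Hence $U(a)\le-H/\sinh(a+h)\le-\tfrac13He^{-a}$. ∎

## B Approximation with controlled output weights

A *density* is a bounded measurable real function with bounded support. For densities on $\mathbb R^{n+1}$ and on $(0,\infty)\times\mathbb R$, respectively, put
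$$\mathcal N_a(x)=\int a(\theta)\tanh(w\cdot x+b)\,d\theta,\qquad N_a(z)=\int a(w,b)\tanh(wz+b)\,w^{n-1}dw\,db .$$
We write $\theta=(w,b)$ in both cases. In polar coordinates,
$$\int_{S^{n-1}}N_{a_\omega}(\omega\cdot x)\,d\omega=\mathcal N_a(x),\qquad a(w,b)=a_{w/|w|}(|w|,b).\tag{4}$$

For $s\ge2$, let
$$\mathcal T(\alpha,s)=\{\sinh\xi:\ |\xi_1|\le\alpha,\ |\xi_2|\le\pi/(2s)\}.$$
For $v$ holomorphic near this set and real on the real axis, $\|v\|_{\alpha,s}$ denotes its supremum norm there. The constructions in the next two lemmas are linear in $v$.

**Lemma B.1 (One scale).** Fix $\bar\alpha\ge1$ and $\epsilon\in(0,1/10)$. There is $C$ with the following property. Let $s\ge C$, $K\ge1$, $\alpha>0$, $\eta\ge s^{-1/2}$, $\alpha+\eta\le\bar\alpha$, and $\|v\|_{\alpha+\eta,s}\le1$. Then some density supported in $|\theta|\le(1+\epsilon)s$ satisfies
$$|a|\le(se^K)^C,\qquad\|v-N_a\|_{\alpha,2s}\le\exp\big(-Ke^{(1-\epsilon)\eta s}\big).$$

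*Proof.* Put $h=\pi/(2s)$ and $\alpha'=\alpha+\eta$.

**Step 1: Approximate extension to a strip.** We use double-exponential weights of the kind familiar from log-log theorems (Levinson, 1940). Let $\Psi(\xi)=\int_0^{\sinh\xi}v$, which is bounded by $C$. Take a smooth cutoff $\chi(\xi_1)$, supported in $|\xi_1|<\alpha'$ and equal to $1$ on $|\xi_1|\le\alpha'-h$, with $|\chi'|\le C/h$. Set
$$Z_\pm=\{\alpha'-h\le\pm\xi_1\le\alpha',\ |\xi_2|\le h\},\qquad\Phi_\pm(\xi)=\exp\big(-K\cosh(s(\xi\mp\alpha'))\big).$$
With $dA$ denoting area, define
$$G(\xi)=\chi\Psi(\xi)-\sum_\pm\frac{\Phi_\pm(\xi)}\pi\int_{Z_\pm}\frac{\Psi\,\bar\partial\chi}{\Phi_\pm}(\zeta)\,\frac{dA(\zeta)}{\xi-\zeta}.$$
Since $1/(\pi\xi)$ is the fundamental solution of $\bar\partial$, the function $G$ is holomorphic on $|\xi_2|<h$. By symmetry it is real on the real axis.

On $Z_\pm$ we have $|\Phi_\pm|\ge e^{-K\cosh(\pi/2)}\ge e^{-3K}$, so the integrals are bounded by $Ce^{3K}$. For $|\xi_2|\le(1-\epsilon/8)h$ we have $\cos(s\xi_2)\ge c$, and therefore
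$$|G-\chi\Psi|\le Ce^{3K}\exp\big(-cKe^{s\,||\xi_1|-\alpha'|}\big).\tag{5}$$

**Step 2: Representation by pairs of poles.** Choose a smooth cutoff $\vartheta$, even in $\xi_2$, with derivatives of order $j\le2$ bounded by $Cs^j$, such that

- $\vartheta=1$ on $\{|\xi_1|\le3\bar\alpha,\ |\xi_2|\le(1-\epsilon/2)h\}$;
- $\vartheta$ is supported in $\{|\xi_1|\le3\bar\alpha+1,\ |\xi_2|\le(1-\epsilon/4)h\}$.

Regard $G$ and $\vartheta$ as functions of the conformal coordinate $z=\sinh\xi$. Put $\psi=(2\pi)^{-1}\Delta(\vartheta\operatorname{Re}G)$. This function is real, invariant under conjugation, and bounded by $Cs^2e^{3K}$. It vanishes on the first rectangle above. Applying $2\partial_z$ to $\vartheta\operatorname{Re}G=\int\log|z-\zeta|\,\psi(\zeta)\,dA$ gives
$$\frac{dG}{dz}=\int\frac{\psi(\zeta)}{z-\zeta}\,dA(\zeta)\qquad\text{on }\mathcal T(\alpha,2s).$$

Let $\delta=Cs^2e^{3K}\exp(-cKe^{\eta s})$. By (5) and Cauchy's estimate, the left side differs from $v$ by at most $\delta$. On the right, write $\zeta=\sinh\xi$. Points of the support with $|\xi_2|<(1-\epsilon/2)h$ have $|\xi_1|\ge3\bar\alpha$, and by (5) they contribute at most $\delta$.

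Pair each remaining point $\zeta=\zeta_1+i\zeta_2$, $\zeta_2>0$, with its conjugate. With $w=\pi/(2\zeta_2)$ and $b=-w\zeta_1$,
$$\frac1{z-\zeta}+\frac1{z-\bar\zeta}=w\,\Pi(wz+b),\qquad\Pi(u)=\frac{2u}{u^2+\pi^2/4}.$$
Since $\zeta=\sinh\xi_1\cos\xi_2+i\cosh\xi_1\sin\xi_2$, we have $w\ge cs$ and
$$|\theta|=w\sqrt{1+\zeta_1^2}\le\frac{\pi}{2\sin\xi_2}\le(1+\epsilon)s .$$
Changing variables gives a density $a_0$ with this support, such that $|a_0|\le Cs^2e^{3K}$ and
$$\Big|v(z)-\int a_0(w,b)\,\Pi(wz+b)\,dw\,db\Big|\le2\delta\quad\text{on }\mathcal T(\alpha,2s).\tag{6}$$

**Step 3: From poles to neurons.** The partial fraction expansion of tanh is $\tanh u=\sum_{j\text{ odd}}j^{-1}\Pi(u/j)$, summed over positive $j$. Möbius inversion, in the manner of Chen (1990), gives
$$\Pi(u)=\sum_{j\text{ odd}}\frac{\mu(j)}j\tanh(u/j).$$
The rearrangement is justified by absolute convergence, because $\Pi(u)=O(|u|)$ near $0$.

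Insert this series in (6) and split it at $J=\lceil C's^5e^{3K}\rceil$. For $z\in\mathcal T(\alpha',s)$ we have $|wz+b|\le Cs$, so the terms with $j>J$ sum to at most $Cs/J$. For large $C'$, their integral against $a_0$ is a function $v_1$ with $\|v_1\|_{\alpha',s}\le1/2$. The other terms give $N_{a_1}$, where
$$a_1(w,b)=w^{1-n}\sum_{j\le J,\ j\text{ odd}}\mu(j)\,j\,a_0(jw,jb).$$
On the support of $a_1$ we have $w\ge cs/J$ and $|\theta|\le(1+\epsilon)s$. Hence $|a_1|\le(se^K)^C$.

We have shown that $\|v-N_{a_1}-v_1\|_{\alpha,2s}\le2\delta$. Apply the same construction to $v_1$, continue, and sum the geometric series. The total error is at most $4\delta$. Since $\eta s\ge\sqrt s$, this is below the stated bound for large $s$. ∎

**Lemma B.2 (All scales).** Fix $\alpha>0$, $0<\eta'<\eta$, and $\Theta\ge1$. There is $C$ with the following property. If $s\ge C$, $S\ge2s$, $K\ge1$, and $\|v\|_{\alpha+\eta,s}\le1$, then some density supported in $|\theta|\le S$ satisfies
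$$|a(\theta)|\le e^{C(K+s^2)-\Theta|\theta|^2},\qquad\|v-N_a\|_{C^1[-\sinh\alpha,\,\sinh\alpha]}\le\exp(-Ke^{\eta'S}).$$

*Proof.* Choose $\epsilon\in(0,1/10)$ with $(1-4\epsilon)\eta>\eta'$. Take scales $s_k=2^ks_0$, $0\le k\le p$, with $s_0\in[s,2s)$ and $s_p=S/(1+\epsilon)$. Apply Lemma B.1 successively at these scales, each time to the current remainder. For $k<p$, replace its parameters $(K,\eta)$ by $(1,s_k^{-1/2})$. For $k=p$, use $(K,(1-2\epsilon)\eta)$. The earlier steps shorten the interval by at most $4s^{-1/2}\le\epsilon\eta$ in total.

The remainder entering step $k\ge1$ has norm at most $\exp(-e^{\sqrt{s_k}/2})$. The density $a_k$ produced in that step therefore satisfies
$$|a_k(\theta)|e^{\Theta|\theta|^2}\le(s_ke^K)^C\exp\big(4\Theta s_k^2-e^{\sqrt{s_k}/2}\big).$$
These bounds sum to at most $Ce^{CK}$, and step $0$ contributes at most $e^{C(K+s^2)}$. The final remainder is at most $\exp(-Ke^{(1-4\epsilon)\eta S})$ on $\mathcal T(\alpha+\epsilon\eta,2s_p)$. Cauchy's estimate gives the $C^1$ bound. ∎

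We next replace densities by sampled neurons. Sampling with control of the coefficient norm is in the spirit of Bach (2017).

**Lemma B.3 (Sampling).** Fix $\sigma\in(0,1)$ and put $\nu=(1-\sigma^2)/(3n+3)$. Almost surely, the following holds for all large $m$. For every density supported in $|\theta|\le\sigma\rho$ with $|a|\le e^{-|\theta|^2}$, there is $\beta$ such that
$$\|\beta\|\le C_n,\qquad\|V_\beta-\mathcal N_a\|_{C^1(\Omega)}\le e^{-m^\nu}.$$
Here $C_n$ depends only on $n$.

*Proof.* Let $\gamma$ be the Gaussian density and $k=\lceil2m^\nu\rceil$. Tile $\mathbb R^{n+1}$ by cubes of a small fixed side, and keep those meeting $\{|\theta|\le\sigma\rho\}$. Let $\mathcal P$ consist of the functions that are polynomials of degree at most $k$ on each kept cube and vanish elsewhere.

On these cubes $\gamma\ge m^{-\sigma^2-o(1)}$. Nikolskii's inequality therefore gives $\sup|p|^2\le\mathcal K\|p\|_{L^2(\gamma)}^2$ on $\mathcal P$, with
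$$\mathcal K=k^{2n+2}m^{\sigma^2+o(1)}=m^{1-(1-\sigma^2)/3+o(1)}.$$
Theorem 1 of Cohen et al. (2013) states that, under such a bound,
$$\tfrac1m\sum_{j\le m}p(\theta_j)^2\ge\tfrac12\|p\|_{L^2(\gamma)}^2\quad\text{for all }p\in\mathcal P,$$
except with probability at most $2\dim\mathcal P\,e^{-cm/\mathcal K}$. By Borel–Cantelli, this inequality holds for all large $m$.

Represent the functional $p\mapsto\int ap$ in the empirical inner product by $p^*\in\mathcal P$, and put $\beta_j=p^*(\theta_j)/m$. Then $\sum_j\beta_jp(\theta_j)=\int ap$ on $\mathcal P$, and $\|\beta\|^2\le2\int a^2/\gamma\le C_n^2$.

For $x\in\Omega$, the function $\tanh(w\cdot x+b)$ and its first $x$-derivatives are holomorphic in $\theta$ and $O(\rho)$ within a fixed complex distance of the kept cubes. If the cubes are small enough, piecewise Taylor polynomials in $\mathcal P$ approximate them there within $C\rho e^{-k}$. Both $a$ and $\beta$ are carried by these cubes and have bounded total mass. This proves the error bound. ∎

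**Proposition B.4.** For every $d_*>0$ there are a cube $X_*\supset\Omega$ and a constant $C$ such that, almost surely, the following holds for all large $m$. Let $1\le s\le\rho/C$ and $K\ge1$. Let $U$ be real on $X_*$, and holomorphic and bounded by $1$ within complex distance $1/s$ of $X_*$. Then some $\beta$ satisfies $\|\beta\|\le e^{C(K+s^2)}$ and
$$\|U-V_\beta\|_{C^1(\Omega)}\le e^{C(K+s^2)}\Big[\exp(-Ke^{d_*\rho})+\exp(-m^{1/(4n+4)})\Big].$$

*Proof.* Choose $\alpha$ with $\Omega\subset\{|x|\le\sinh\alpha\}$. Put $\eta=2d_*+1$, $r=2\sinh(\alpha+\eta)$, and $X_*=[-r,r]^n$.

We use the ridge expansion of Petrushev (1998). Let $C_k^{n/2}$ be the Gegenbauer polynomial. On the unit ball, $C_k^{n/2}(\omega\cdot y)$ is orthogonal to all polynomials of degree less than $k$. In $L^2$ of the ball $|x|\le r$,
$$U(x)=\int_{S^{n-1}}v_\omega(\omega\cdot x)\,d\omega,\qquad v_\omega(z)=c_n\sum_{k\ge0}(2k+n)A_k(\omega)\,C_k^{n/2}(z/r),$$
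where $A_k(\omega)=\int_{|y|\le1}U(ry)\,C_k^{n/2}(\omega\cdot y)\,dy$ and $c_n$ depends only on $n$.

Truncating the Chebyshev series of $U$ on $X_*$ below total degree $k$ leaves an error at most $Cs^ne^{-ck/s}$. Since $|C_k^{n/2}|\le(k+1)^{n}$ on $[-1,1]$, orthogonality gives $|A_k|\le Cs^n(k+1)^ne^{-ck/s}$. Bernstein's growth estimate for polynomials gives
$$|C_k^{n/2}(z)|\le(k+1)^ne^{2k|\operatorname{Im}z|}\qquad\text{for }|\operatorname{Re}z|\le\tfrac12.$$
For a large constant $C'$, the series therefore converges uniformly and $\|v_\omega\|_{\alpha+\eta,C's}\le Cs^C$.

Apply Lemma B.2 to each $v_\omega$, with $S=\rho/2$, $\eta'=2d_*$, and $\Theta=1$. Combine the densities by (4), and apply Lemma B.3 with $\sigma=1/2$. ∎

## C Proofs in Sections 4 and 5

**Proof of Theorem 4.1.** Choose $\max_XE<d_1<d_2<d<d_*<\tau$, and put $K=\Lambda e^{-d_*\rho}$. Then $\log m=o(K)$ and $K=o(\Lambda e^{-d\rho})$. In particular, powers of $m$ can be absorbed into $e^{CK}$. Let $\mathcal R=L\hat V+\ell$ be the residual for the true policy $\kappa$.

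**Step 1: The collocation points.** Lemma A.1 and Proposition B.4 give $\beta^0$ with $\|\beta^0\|\le e^{CK}$ and $\|V-V_{\beta^0}\|_{C^1(\Omega)}\le e^{CK}\lambda$. By (S3), replacing $\kappa$ by $\hat\kappa$ changes the residual of any $V_\beta$ on $\Omega$ by at most $C\lambda(1+\|\beta\|)$. The minimal loss is thus at most $e^{CK}\lambda$. Hence, for large $m$,
$$\|\hat\beta\|\le e^{CK},\qquad|\hat V(0)|+\max_{k\le N}|\mathcal R(x^{(k)})|\le e^{CK}\sqrt\lambda\le\lambda^{1/3}.$$

**Step 2: The box.** By (S1), $\mathcal R$ is holomorphic and bounded by $e^{CK}$ within distance $c/\rho$ of $\Omega$. Cover $\Omega$ by cubes of side $c'/\rho$ contained in $\Omega$, with $c'$ small. On each cube, the Taylor polynomial $p$ of degree $\lceil2\Lambda\rceil$ approximates $\mathcal R$ within $e^{CK-2\Lambda}\le\lambda$.

Markov's inequality gives $|\nabla p|\le C\rho\Lambda^2\sup|p|$ on the cube. Since $\rho\Lambda^2m^{-1/(2n)}\to0$, property (S2) implies $\sup|p|\le2(\lambda^{1/3}+\lambda)$. Therefore $|\mathcal R|\le\lambda^{1/4}$ on $\Omega$.

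**Step 3: Outside the box.** Choose $\epsilon>0$ with $(d_1+\epsilon)/(1-\epsilon)<d_2$, and put $h=(1-\epsilon)\pi/(2\rho)$. Every $y$ with $d_H(y,\Omega)\le d_1$ equals $\Gamma(a)$ for some $0\le a\le d_1+\epsilon$, where $\Gamma$ is a unit-speed geodesic starting in a fixed compact subset of the interior of $\Omega$.

For large $m$ we have $\Gamma([-h,h])\subset\Omega$. By (S1), Lemma A.2, and $\tanh'=1-\tanh^2$, the function $\mathcal R\circ\Gamma$ is holomorphic and bounded by $e^{CK}$ on the rectangle of Lemma A.4. Hence
$$|\mathcal R(y)|\le\exp\big(CK-\tfrac1{12}\Lambda e^{-d_2\rho}\big)\le\delta:=\exp\big(-c\Lambda e^{-d_2\rho}\big).$$

**Step 4: The value.** Let $X'$ be a compact neighborhood of $X$ on which $E\le d_1$. We have $\mathcal R(0)=0$, and $|D\mathcal R|\le e^{CK}$ on bounded sets by (S3). For $x\in X'$, Lemma A.1 gives
$$|\mathcal R(\phi_t(x))|\le\min\{\delta,e^{CK-ct}\}\le\delta^{1/2}e^{(CK-ct)/2}.$$
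The identity
$$\hat V(x)-V(x)=\hat V(0)-\int_0^\infty\mathcal R(\phi_t(x))\,dt\tag{7}$$
now yields $|\hat V-V|\le\exp(-c\Lambda e^{-d_2\rho})$ on $X'$. By (S3), $\|\hat V-V\|_{C^{2k}(X')}\le e^{CK}$. The interpolation inequality
$$\|U\|_{C^k(X)}\le C\|U\|_{C^0(X')}^{1/2}\|U\|_{C^{2k}(X')}^{1/2}$$
completes the proof, because $d_2<d$. ∎

**Proof of Proposition 4.2.** Apply Proposition B.4 to $V$, with $K=1$ and $d_*>\tau$. This gives coefficients of bounded norm with $C^1$ error $O(\lambda)$, which proves item 1.

By (S3), every subsequence of $\hat V$ has a further subsequence converging, locally with all derivatives, to some $U$. The empirical measures of the collocation points converge to the uniform measure, and the loss tends to zero. Hence $LU+\ell=0$ on $\Omega$ and $U(0)=0$. This proves item 2. Identity (7), applied to $U$, gives $U=V$ on $\{E=0\}$. That set contains a neighborhood of the origin, which proves item 3. ∎

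**Proof of Theorem 4.3.** It suffices to find $\beta$ with $\|\beta\|\le C$, uniformly in $k$, whose residual on $\Omega$ and value at $0$ are $O(\lambda)$. Comparing losses then gives $\limsup_m\|\hat\beta\|\le C$, and $|\hat V_{(k)}|\le\|\hat\beta\|$ everywhere. No constant below depends on $k$.

**Step 1: The costs.** Let $y$ be a point on the trajectory of $x$ with $d_H(y,\Omega)=E(x)$, and take $0<\eta'<\eta<E(x)$. By Lemma A.3 and continuity, there are a closed spherical cap $\Sigma$ and numbers $\alpha,r$ such that
$$\max_{x'\in\Omega}|\omega\cdot x'|\le\sinh\alpha,\qquad\sinh(\alpha+\eta)<r<\omega\cdot y\qquad(\omega\in\Sigma).$$
Put
$$q_k(x')=\int_\Sigma(\omega\cdot x'/r)^{2k}\,d\omega.$$
Since $q_k\to\infty$ uniformly near $y$, we have $V_{(k)}(x)\to\infty$.

For a fixed large $s$, the set $\mathcal T(\alpha+\eta,s)$ lies in $\{|z|\le r\}$, where $|(z/r)^{2k}|\le1$. Let $S$ be a constant multiple of $\rho$ such that
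$$\eta'S/\rho>\tau.\tag{8}$$
For any fixed $\Theta\ge1$, Lemma B.2 with $K=1$ and formula (4) give a function $p=\mathcal N_a$ with
$$\operatorname{supp}a\subset\{|\theta|\le S\},\qquad|a|\le C_\Theta e^{-\Theta|\theta|^2},\qquad\sup_\Omega|p-q_k|=O(\lambda).$$
We choose $S$ and $\Theta$ in Steps 3 and 4.

**Step 2: A second approximate solution.** Take $d_*=1$ in case (a) and $d_*=\tau+1$ in case (b). Let $X_*$ be the cube of Proposition B.4, and let $r_0=\min_jl_j<r$. By Lemma A.1, there is $T$ such that $|\phi_t|\le r_0e^{-c(t-T)}$ for $t\ge T$ on a complex neighborhood of $X_*$. In particular, $\phi_T(\Omega)\subset\Omega$.

With $V$ and $\ell$ referring to the original cost $Q$, define
$$U_k=V+\int_T^\infty q_k\circ\phi_t\,dt,\qquad Y=\int_0^Tp\circ\phi_t\,dt .$$
On $\Omega$,
$$L(U_k+Y)+\ell+q_k=(p-q_k)\circ\phi_T-(p-q_k)=O(\lambda).$$
Also $(U_k+Y)(0)=Tp(0)=O(\lambda)$.

The functions $U_k$ are uniformly bounded on a fixed complex neighborhood of $X_*$. Proposition B.4 approximates them in $C^1(\Omega)$ within $O(\lambda)$, with bounded coefficient norm. It remains to do the same for $Y$.

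**Step 3: Case (b).** Take $S=\sigma\rho/M$ and $\Theta=M^2$. Condition (8) holds when $\sigma$ is close to $1$ and $\eta'$ is close to $E(x)$. We have $Y=\mathcal N_{\tilde a}$, where
$$\tilde a(w,b)=\int_0^T\det(e^{-tA})\,a(e^{-tA^T}w,b)\,dt .$$
This density is supported in $|\theta|\le\sigma\rho$ and bounded by $Ce^{-|\theta|^2}$. Lemma B.3 applies. Its error is $O(\lambda)$, because finite reach implies $\Lambda=m^{o(1)}$.

**Step 4: Case (a).** Write $Y=\sum_{1\le j\le S+1}Y_j$, where $Y_j$ comes from the part of $a$ with $j-1<|\theta|\le j$. There is $C_1\ge1$, depending only on $F$ and $\Omega$, such that $|\operatorname{Im}\phi_t|\le1/j$ within distance $1/(C_1j)$ of $X_*$, for all $t\le T$. On that neighborhood, $Y_j$ is holomorphic and
$$|Y_j|\le C_\Theta\, j^{n+1}e^{-\Theta(j-1)^2}.$$

Let $C_2$ be the constant of Proposition B.4 for $d_*=1$. Put $c_0=1/(2C_1C_2)$ and $S=c_0\rho$, and take $\Theta>C_2C_1^2$. Condition (8) holds when $\eta'$ is close to $E(x)$. Apply Proposition B.4 to each $Y_j$, with $s=C_1j$ and $K=1$. Since
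$$\sum_{j\ge1}j^{n+1}e^{-\Theta(j-1)^2}e^{C_2(1+C_1^2j^2)}<\infty,$$
the coefficient norms have a bounded sum. The errors sum to $O(\lambda)$, because $\tau<1$. ∎

**Proof of Theorem 4.5.** Each schedule has infinite reach, and $\Lambda e^{-d\rho}=m^{\nu_i-o(1)}$ for every fixed $d$. Theorem 4.1 and (2) give item 1 for $i=0$. If item 1 holds for $i$, then $\sup_\Omega|\hat\kappa_{i+1}-\kappa_{i+1}|\le\exp(-m^{\nu_{i+1}})$ for large $m$. The last assertion of Theorem 4.1 then gives item 1 for $i+1$.

The closed-loop fields in item 2 vanish at $0$ and converge locally in $C^1$ to $f+g\kappa_{i+1}$. A quadratic Lyapunov function for the limiting linearization therefore proves exponential stability on one fixed ellipsoid, for all large $m$. The limiting flow carries $X$ into the interior of that ellipsoid in finite time. By continuous dependence, so do the approximating flows. ∎

**Proof of Proposition 5.1.** Item 1 follows from Proposition 4.2. So does item 2, by the identity
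$$D\hat V_0\cdot(f+g\hat\kappa_1)=(L\hat V_0+\ell)-Q-\hat\kappa_1^2-(\hat\kappa_1-\kappa_0)^2 .$$

For item 3, note that $\ell=\varepsilon x_1^2+5x_2^2$ and that the closed-loop matrix is
$$A=\begin{pmatrix}0&1\\-1&-1\end{pmatrix}.$$
It satisfies $\|e^{tA}\|\le1$, and $e^{TA}=-e^{-T/2}I$ for $T=2\pi/\sqrt3$.

Apply Lemma B.2 to $z^2$, with $\sinh\alpha=1$, $K=\Theta=1$, $S=\rho/2$, and $\eta'=2\tau+1$. We obtain $p=N_a$ with $p(z)=z^2+O(\lambda)$ on $[-1,1]$ and $|a|\le Ce^{-|\theta|^2}$, where $C$ depends only on $\tau$. Put $v_t=e^{tA^T}(0,1)^T$ and
$$W(x)=\frac5{1-e^{-T}}\int_0^Tp(v_t\cdot x)\,dt .$$
Then $W(0)=O(\lambda)$, and on the whole strip $|x_2|\le1$,
$$LW=\frac{5\,[\,p(-e^{-T/2}x_2)-p(x_2)\,]}{1-e^{-T}}=-5x_2^2+O(\lambda).$$

The matrix $A^T$ has no real eigenvector, and $v_t$ turns monotonically through half a revolution on $[0,T]$. Thus $(w,t)\mapsto wv_t$ is injective for $w>0$, with Jacobian at least $cw$ in absolute value. Since $|v_t|\le1$, we have $W=\mathcal N_{\tilde a}$ with $|\tilde a|\le Ce^{-|\theta|^2}$ and support in $|\theta|\le\rho/2$. Lemma B.3 approximates $W$ within $O(\lambda)$, with a bound on the coefficient norm that is independent of $l$.

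The cost generated by $\varepsilon x_1^2$ is $\varepsilon$ times a fixed quadratic form. Proposition B.4 approximates it within $O(\lambda)$ with coefficient norm at most $\varepsilon C(l,\tau)$, which is at most $1$ for small $\varepsilon$. Comparing losses shows that $\limsup_m\|\hat\beta\|$ is bounded independently of $l$. By (S3), both controllers in item 3 are eventually bounded on $\mathbb R^2$ by a constant $C_3$ independent of $l$.

Both eigenvalues of the open-loop matrix $A_0$ have real part $1/2$. Let $P\succ0$ solve $A_0^TP+PA_0=I$. Whenever $|u|\le C_3$,
$$\frac d{dt}\,x^TPx\ge|x|^2-2C_3\|P\|\,|x|.$$
Every trajectory starting outside a fixed ellipse therefore diverges. For large $l$, the point $(l,0)$ lies outside this ellipse. ∎

## D Limitations and future work

- **Other closed loops.** For $0<\tau<\infty$, the exact threshold is proved only for dissipative linear closed loops. In general, a gap remains between Theorems 4.1 and 4.3.
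- **Regularization and precision.** The case $\lambda=0$ is not covered. The results are asymptotic in $m$, at fixed dimension and in exact arithmetic. Positive reach requires the working precision to grow with the width.
- **Global assumptions.** By Remark 2.2, analyticity cannot be replaced by smoothness. Policies that stabilize only locally are not treated.
- **Number of iterations.** Theorem 4.5 compares ELM-PI with exact policy iteration at each fixed $i$. It makes no claim about the limit $i\to\infty$.
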